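\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sD}{\mathscr D}
\newcommand{\bX}{\mathbf X}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\T}{^{\mathsf T}}
\title{Backward Errors of HOSVD and STHOSVD:\\ From Unfoldings to Tensors}
\author{Claude}
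\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable implementations of the higher-order singular value decomposition (HOSVD) return, in each mode, the exact singular vectors of an unfolding perturbed by a relative amount $\varepsilon$. We ask whether one small perturbation of the tensor explains all modes at once. For the sequentially truncated variant (STHOSVD) it does: the computed subspaces and core are exact for a tensor within $O(\varepsilon)$, with a dimension-dependent constant and no gap assumption. For HOSVD it does not. When every unfolding has more than twice as many columns as rows, the worst-case tensor backward error has exact order $\sqrt\varepsilon$, with constants independent of the mode size when all modes have equal size. For the untruncated HOSVD, this condition on the shape cannot be weakened to ``at least twice'': the error can reach order $\varepsilon^{1/3}$ for $3\times3\times2$ tensors. It can reach order $\varepsilon^{1/k}$ for $2\times2^{k-2}\times2^{k-1}$ tensors, for every $k\ge3$, so no positive exponent holds for all third-order formats. Finally, adding one random perturbation shared by all modes restores an expected backward error $O(\sqrt\varepsilon)$ in every format, with a constant polynomial in the dimensions.
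\end{abstract}

\section{Introduction}\label{sec:intro}

The higher-order singular value decomposition (HOSVD) rotates a tensor so that the rows of every unfolding become orthogonal and ordered by length~\cite{DLMV}. Keeping the leading vectors in each mode gives a Tucker approximation. The sequentially truncated variant (STHOSVD) discards the trailing vectors of one mode before it turns to the next~\cite{VVM}. Both algorithms reduce a tensor problem of order $d$ to $d$ matrix problems.

Their numerical accuracy is usually studied through the same reduction. Li, Fang, and Ballard replace Gram eigendecompositions by QR-based SVDs to resolve small singular values of the unfoldings~\cite{LFB}. Chen and Yang use the very large aspect ratios of unfoldings to obtain faster algorithms, RP-HOSVD and RP-STHOSVD, by randomized preconditioning~\cite{CY}. They prove that their matrix routine is backward stable under embedding and threshold conditions~\cite[Proposition~A.1]{CY}. Each computed factor is therefore exact for a slightly perturbed unfolding.

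Such a guarantee supplies $d$ unrelated perturbations, whereas backward stability of a tensor decomposition requires one. \emph{Is a computed HOSVD the exact HOSVD of a nearby tensor?} The obstacle is that the Gram matrices of different unfoldings cannot be chosen independently~\cite{HU}. Hackbusch, Kressner, and Uschmajew showed that, for almost every tensor with equal mode sizes and $d\ge3$, the higher-order singular values admit all first-order perturbations apart from trivial restrictions~\cite{HKU}. A stability theorem must also hold uniformly near the exceptional tensors. We are not aware of an earlier uniform result of this kind.

We answer the question for both algorithms. Suppose that each matrix problem is solved with relative backward error $\varepsilon$. Table~\ref{tab:results} lists the resulting tensor backward errors. We call a format \emph{wide} if every unfolding has more than twice as many columns as rows. This includes all tensors tested in~\cite{CY}.

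\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Algorithm & Output & Formats & Backward error & Theorem\\
\midrule
STHOSVD & subspaces and core & all & $O(\varepsilon)$ & \ref{thm:st}\\
HOSVD & subspaces or full bases & wide & $\Theta(\sqrt\varepsilon)$ & \ref{thm:lower}(a), \ref{thm:wide}\\
HOSVD & full bases & $3\times3\times2$ & $\Omega(\varepsilon^{1/3})$ & \ref{thm:lower}(b)\\
HOSVD & full bases & $2\times2^{k-2}\times2^{k-1}$ & $\Omega(\varepsilon^{1/k})$ & \ref{thm:lower}(c)\\
Perturbed HOSVD & subspaces or full bases & all & $O(\sqrt\varepsilon)$ expected & \ref{thm:dither}\\
\bottomrule
\end{tabular}
\caption{Tensor backward errors for a fixed format as $\varepsilon\to0$. The worst case is taken over inputs, target ranks, and all outputs permitted by the modewise guarantee.}
\label{tab:results}
\end{table}

The first two rows separate the algorithms. They share the classical bound on the reconstruction error, but only STHOSVD inherits backward stability from its matrix routine. The $\sqrt\varepsilon$ loss of HOSVD occurs with the ordinary one-sided Jacobi method. Moreover, the matching upper bound only needs accurate Gram matrices. In wide formats, plain Gram eigendecompositions thus have the same worst-case order of tensor backward error as stable SVDs, and computing them in doubled precision gives a backward stable HOSVD.

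The next two rows show that aspect ratios affect stability as well as cost. The exponent $1/2$ fails at aspect ratio two, and at aspect ratio one the exponent can be arbitrarily small. Consequently, solving the matrix problems to any fixed multiple of the working number of digits does not guarantee a backward stable untruncated HOSVD in all formats. The last row shows that randomization removes this obstruction.

Sect.~\ref{sec:prelim} defines the errors, and Sect.~\ref{sec:main} gives the tensor results. Their main ingredients follow: an extension lemma for one truncation in Sect.~\ref{sec:extension}, the lower-bound constructions in Sect.~\ref{sec:lower}, a simultaneous correction of Gram matrices in Sect.~\ref{sec:wide}, and a gap estimate in Sect.~\ref{sec:gaps}. Sect.~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Unfoldings and exact decompositions}

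Let $\cA\in\R^{n_1\times\cdots\times n_d}$ be nonzero, with $d\ge2$. All $n_j$ are at least two, except at the start of one induction in Sect.~\ref{sec:chain}. Put $N=\prod_jn_j$ and $M_j=N/n_j$. The format is wide if $M_j>2n_j$ for all $j$. We write $A_j\in\R^{n_j\times M_j}$ for the mode-$j$ unfolding, $\times_j$ for the mode-$j$ product, and
\[
 G_j(\cA)=A_jA_j\T,\qquad G(\cA)=(G_1(\cA),\ldots,G_d(\cA)).
\]
An unmarked norm is the Frobenius norm. The spectral and nuclear norms are $\norm{\cdot}_2$ and $\norm{\cdot}_*$.

Tuples of symmetric matrices carry the inner product $\ip XZ=\sum_j\tr(X_jZ_j)$. A tuple $X$ defines a self-adjoint operator $\bX$ on tensors, with
\begin{equation}\label{eq:X}
 \bX\cB=\sum_j\cB\times_jX_j,\qquad \ip X{G(\cB)}=\ip{\cB}{\bX\cB}.
\end{equation}

Let $\sD$ be the convex cone of diagonal matrices with nonincreasing diagonal entries of any sign. It is generated by $\pm I$ and the matrices $P_l=\diag(I_l,0)$. A tuple belongs to $\sD$ if each component does.

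An orthogonal matrix $W$ is a \emph{singular basis} of $D$ if $W\T DD\T W\in\sD$. A matrix $U$ with $r$ orthonormal columns is \emph{dominant} for $D$ if its range is spanned by the first $r$ columns of a singular basis. We distinguish three exact decompositions of $\cA$.
\begin{itemize}
\item $W=(W_1,\ldots,W_d)$ is an exact HOSVD if each $W_j$ is a singular basis of $A_j$.
\item $U=(U_1,\ldots,U_d)$, with $U_j\in\R^{n_j\times r_j}$, is an exact truncated HOSVD if each $U_j$ is dominant for $A_j$.
\item $U$ is an exact STHOSVD if each $U_j$ is dominant for the mode-$j$ unfolding of $\cA\times_1U_1\T\cdots\times_{j-1}U_{j-1}\T$.
\end{itemize}
The last two notions depend only on the subspaces, as does the Tucker approximation. Their core is $\cA\times_1U_1\T\cdots\times_dU_d\T$. Ties between singular values may be resolved arbitrarily.

\subsection{Modewise and tensor backward errors}

As usual, computed factors are represented by exactly orthonormal matrices that differ from them by the order of the unit roundoff $u$. We call $W$ \emph{$\varepsilon$-accurate} for $\cA$ if, for every $j$,
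\begin{equation}\label{eq:svd-acc}
 W_j\text{ is a singular basis of }A_j+F_j\text{ for some }F_j\text{ with }\norm{F_j}\le\varepsilon\norm{\cA}.
\end{equation}
We call $W$ \emph{$\varepsilon$-Gram-accurate} if there are positive semidefinite $\Sigma_j$ with
\begin{equation}\label{eq:gram-acc}
 W_j\T\Sigma_jW_j\in\sD,\qquad \norm{G_j(\cA)-\Sigma_j}_*\le\varepsilon\norm{\cA}^2.
\end{equation}
Backward stable SVDs give~\eqref{eq:svd-acc} with $\varepsilon=O(u)$. Gram formation followed by a stable eigensolver gives~\eqref{eq:gram-acc} with $\varepsilon=O(u)$, after negative computed eigenvalues are replaced by zero. Here, as in standard rounding analysis~\cite{Higham}, constants may depend on the dimensions.

Since $\norm{BC}_*\le\norm B\norm C$, an $\varepsilon$-accurate $W$ is $3\varepsilon$-Gram-accurate for $\varepsilon\le1$. Conversely, \eqref{eq:gram-acc} implies~\eqref{eq:svd-acc} with error $O(\varepsilon)$ when the $G_j(\cA)$ have bounded condition numbers. To see this, take
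\begin{equation}\label{eq:convert}
 F_j=\bigl(\Sigma_j^{1/2}G_j(\cA)^{-1/2}-I\bigr)A_j.
\end{equation}

The \emph{tensor backward error} of $W$ is
\[
 \beta(\cA;W)=\min\bigl\{\norm{\cB-\cA}/\norm{\cA}: W\text{ is an exact HOSVD of }\cB\bigr\}.
\]
The choice $\cB=0$ shows that $\beta\le1$. Define $\beta_{\rm T}(\cA;U)$ in the same way for the truncated HOSVD. If each $U_j$ consists of leading columns of $W_j$, then $\beta_{\rm T}(\cA;U)\le\beta(\cA;W)$.

If $W$ is exact for $\cB$ and the $R_j$ are orthogonal, then $(R_jW_j)_j$ is exact for the rotated tensor, and
\begin{equation}\label{eq:rotate}
 \norm{\cB\times_1R_1\cdots\times_dR_d-\cB}\le\norm{\cB}\sum_j\norm{R_j-I}_2.
\end{equation}
Our lower bounds on $\beta$ therefore also rule out mixed forward--backward stability of the bases.

\section{Tensor Backward Errors}\label{sec:main}

\subsection{STHOSVD}

A computed STHOSVD produces tensors $\cA^{(0)}=\cA,\cA^{(1)},\ldots,\cA^{(d)}$. Let $D_j$ be the mode-$j$ unfolding of $\cA^{(j-1)}$.

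\begin{theorem}[Backward stability of STHOSVD]\label{thm:st}
Suppose that each $U_j$ is dominant for $D_j+F_j$ and that $\cA^{(j)}=\cA^{(j-1)}\times_jU_j\T+\mathcal E_j$, where $\norm{F_j},\norm{\mathcal E_j}\le\varepsilon\norm{\cA}$. Then $U$ is an exact STHOSVD, with core $\cA^{(d)}$, of a tensor $\cB$ satisfying
\begin{equation}\label{eq:st}
 \norm{\cB-\cA}\le10\,\varepsilon\norm{\cA}\prod_{j=1}^d\sqrt{n_j-r_j+2}.
\end{equation}
\end{theorem}

\begin{proof}
Set $\delta=\varepsilon\norm{\cA}$, $L_j=\sqrt{n_j-r_j+2}$, and $\cB^{(d)}=\cA^{(d)}$. For $j=d,\ldots,1$, apply Lemma~\ref{lem:extension} to $D_j+F_j$ and $U_j$, with the mode-$j$ unfolding of $\cB^{(j)}$ as the prescribed matrix $C'$. This gives a tensor $\cB^{(j-1)}$ such that $U_j$ is dominant for its mode-$j$ unfolding and $\cB^{(j-1)}\times_jU_j\T=\cB^{(j)}$. The errors $e_j=\norm{\cB^{(j)}-\cA^{(j)}}$ obey
\[
 e_{j-1}\le\delta+L_j(e_j+2\delta),\qquad e_d=0.
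\]
Since $L_j\ge\sqrt2>11/8$, it follows that $e_{j-1}+10\delta\le L_j(e_j+10\delta)$. Take $\cB=\cB^{(0)}$.
\end{proof}

The product in~\eqref{eq:st} is at most $\sqrt N$ when all $r_j\ge2$. No singular value or gap enters the bound.

\subsection{HOSVD}

\begin{theorem}[Instability of HOSVD]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Take any format, ranks with $r_1=r_2=r<\min\{n_1,n_2\}$, and $0<\varepsilon\le1/4$. There are a tensor $\cA$ and an $\varepsilon$-accurate $W$ whose leading columns $U$ satisfy
\[
 \beta(\cA;W)\ge\beta_{\rm T}(\cA;U)\ge\tfrac14\sqrt{\varepsilon/r}.
\]
\item[(b)] There is $c>0$ such that, for all sufficiently small $\varepsilon$, some $3\times3\times2$ tensor $\cA$ has an $\varepsilon$-accurate $W$ with $\beta(\cA;W)\ge c\,\varepsilon^{1/3}$.
\item[(c)] For every integer $k\ge3$ there is $c_k>0$ such that, for all sufficiently small $\varepsilon$, some $2\times2^{k-2}\times2^{k-1}$ tensor $\cA$ has an $\varepsilon$-accurate $W$ with $\beta(\cA;W)\ge c_k\,\varepsilon^{1/k}$.
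\end{enumerate}
\end{theorem}

The proof occupies Sect.~\ref{sec:lower}. In wide formats, part~(a) has the worst possible order.

\begin{theorem}[Wide formats]\label{thm:wide}
Suppose that $M_j>2n_j$ for all $j$. There is a constant $K$, depending only on the format, such that every $\varepsilon$-Gram-accurate $W$ satisfies
\[
 \beta(\cA;W)\le\sqrt{Kd\,\varepsilon}.
\]
One absolute constant $K$ serves for all formats $n\times\cdots\times n$ with $d\ge3$ other than $2\times2\times2$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:gram} to the matrices $\Sigma_j$ in~\eqref{eq:gram-acc}. It gives $\cB$ with $G_j(\cB)=\Sigma_j+s_jI$ and $\norm{\cB-\cA}^2\le Kd\varepsilon\norm{\cA}^2$. Adding a multiple of $I$ preserves $\sD$, so $W$ is an exact HOSVD of $\cB$.
\end{proof}

The format $3\times3\times2$ has $M_j\ge2n_j$ for all $j$. By Theorem~\ref{thm:lower}(b), the strict inequality in Theorem~\ref{thm:wide} is therefore needed.

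\subsection{Randomization and mixed precision}

The following modification works in every format. Add a small Gaussian tensor to the input once, and compute all $d$ bases from the result.

\begin{theorem}[A shared random perturbation]\label{thm:dither}
Let $\varepsilon>0$, let $\mathcal N$ have independent Gaussian entries of mean zero and variance $1/N$, and set
\[
 \delta=\Bigl(32\,\varepsilon N\sum_jn_j^{3/2}\Bigr)^{1/2},\qquad \cA'=\cA+\delta\norm{\cA}\,\mathcal N.
\]
If $W$ is $\varepsilon$-accurate for $\cA'$, then $\E\,\beta(\cA;W)\le2\delta$. The errors $F_j$ may depend on $\mathcal N$.
\end{theorem}

\begin{proof}
Normalize $\norm{\cA}=1$. Let $g_{j,i}$ be the singular value gaps of $A_j'$, as defined in Sect.~\ref{sec:gaps}. They are positive almost surely. We claim that
\[
 \beta(\cA;W)\le\delta\norm{\mathcal N}+32\,\varepsilon\sum_{j,i}g_{j,i}^{-1}.
\]
This is clear if $\delta\norm{\mathcal N}\ge1$. Otherwise $\norm{\cA'}\le2$ and $\norm{F_j}\le2\varepsilon$. Lemma~\ref{lem:align} then gives orthogonal $R_j$ with $\norm{R_j-I}_2\le16\varepsilon\sum_ig_{j,i}^{-1}$ such that $(R_j\T W_j)_j$ is exact for $\cA'$. The claim follows from~\eqref{eq:rotate}.

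Lemma~\ref{lem:gap} gives $\E\sum_ig_{j,i}^{-1}\le Nn_j^{3/2}/\delta$. Taking expectations and using $\E\norm{\mathcal N}\le1$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:algorithms}
The following hold with dimension-dependent constants, in the absence of overflow and underflow.
\begin{enumerate}
\item[(a)] Assume the hypotheses of~\cite[Proposition~A.1]{CY} in every mode: the sketch embeds the row space, the threshold is a sufficiently large fixed multiple of $u$ times the spectral norm of the sketch, and $u$ is sufficiently small. Assume also that at least $r_j$ directions are retained. Then the subspaces and core of RP-STHOSVD have tensor backward error $O(u)$. In wide formats, RP-HOSVD has tensor backward error $O(\sqrt u)$.
\item[(b)] In wide formats, forming and diagonalizing the Gram matrices at unit roundoff $u^2$ gives an HOSVD with tensor backward error $O(u)$.
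\item[(c)] In every format, the shared perturbation and stable SVDs, both carried out at unit roundoff $u^2$, give expected tensor backward error $O(u)$.
\end{enumerate}
In (b) and (c), the bases may be rounded to unit roundoff $u$ afterwards.
\end{corollary}

\begin{proof}
Under the hypotheses in (a), the cited proposition states that the computed singular values and vectors belong to a compact SVD of an unfolding perturbed by a relative $O(u)$. Completing the vectors to a basis gives~\eqref{eq:svd-acc}. The standard bound for matrix products controls the errors $\mathcal E_j$. Now apply Theorems~\ref{thm:st} and~\ref{thm:wide}. Parts (b) and (c) are Theorems~\ref{thm:wide} and~\ref{thm:dither} with $\varepsilon=O(u^2)$. Rounding the bases costs $O(u)$ by~\eqref{eq:rotate}.
\end{proof}

\paragraph{Relation to existing methods.}
Carson, Ma, and Shao analyze Gram formation in higher precision for the SVD of one tall matrix~\cite{CMS}. Corollary~\ref{cor:algorithms}(b) gives this choice of precision a further use: it makes the modes of a tensor consistent with one another. Regularizing an eigenproblem by a random perturbation is an idea of Davies~\cite{Davies}, developed further in~\cite{BGKS}. In Theorem~\ref{thm:dither}, the same perturbation must be used in all modes so that it counts as a single backward error.

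\section{Extending a Perturbation Through One Truncation}\label{sec:extension}

In STHOSVD, later modes see only the retained part of an earlier unfolding. The next lemma shows that any change to that part can be accommodated by a comparable change to the discarded part.

\begin{lemma}\label{lem:extension}
Let $U\in\R^{n\times r}$ be dominant for $D\in\R^{n\times M}$. For every $C'\in\R^{r\times M}$ there is a matrix $D'$ for which $U$ is dominant, with $U\T D'=C'$ and
\[
 \norm{D'-D}\le\sqrt{n-r+2}\,\norm{C'-U\T D}.
\]
\end{lemma}

\begin{proof}
Let $[U,U_\perp]$ be orthogonal, and put $C=U\T D$, $T=U_\perp\T D$, and $Z=C'-C$. With $\sigma_r(C)^2=\lambda_{\min}(CC\T)$, dominance means
\[
 TC\T=0,\qquad \norm T_2\le\sigma_r(C).
\]
If $T=0$ or $r=n$, take $D'=UC'$. Otherwise let $P$ and $P'$ be the orthogonal projectors onto the row spaces of $C$ and $C'$. Define
\[
 \sigma=\norm T_2,\qquad\sigma'=\sigma_r(C'),\qquad a=\min\{1,\sigma'/\sigma\},\qquad T'=aT(I-P').
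\]
Then $T'(C')\T=0$ and $\norm{T'}_2\le\sigma'$, so $U$ is dominant for $D'=UC'+U_\perp T'$.

We bound the two terms of $T-T'=(1-a)T+aTP'$. Since $\sigma'\ge\sigma_r(C'P)\ge\sigma-\norm{ZP}$ and $\norm T\le\sqrt{n-r}\,\sigma$,
\[
 (1-a)\norm T\le\sqrt{n-r}\,\norm{ZP}.
\]
The second term vanishes if $\sigma'=0$. If $\sigma'>0$, the identity $T(C')\T=T(I-P)Z\T$ gives
\[
 a\norm{TP'}\le\frac a{\sigma'}\norm{T(C')\T}\le\frac{a\sigma}{\sigma'}\norm{Z(I-P)}\le\norm{Z(I-P)}.
\]
By Cauchy--Schwarz, $\norm{T-T'}^2\le(n-r+1)\norm Z^2$. Adding $\norm{C'-C}^2=\norm Z^2$ proves the lemma.
\end{proof}

\section{Incompatible Modewise Errors}\label{sec:lower}

Each construction lies near a tensor $\cA_0$ for which $\bX\cA_0=0$ for some nonzero tuple $X$. By~\eqref{eq:X}, the combination $\ip X{G(\cB)}$ of Gram entries then changes only to second order near $\cA_0$, while modewise errors can change it to first order.

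\subsection{A square-root loss in every format}

Set
\begin{equation}\label{eq:base}
 C_t=\begin{bmatrix}1+t&t\\-t&1\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{equation}
The off-diagonal entries of $C_tC_t\T$ and $C_t\T C_t$ are $-t^2$ and $t^2$, respectively. Also,
\begin{equation}\label{eq:base-id}
 C_tJ-JC_t=t\begin{bmatrix}2&1\\-1&-2\end{bmatrix},\qquad\ip{C_t}{C_tJ-JC_t}=4t^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $t=\sqrt\varepsilon$. Take $\cA(:,:,1,\ldots,1)=\diag(2I_{r-1},C_t,0)$ and set all other entries to zero. Then $1\le\norm{\cA}\le2\sqrt r$. Changing the entry $t$ of $C_t$ to $t+t^2$ makes the rows orthogonal and ordered. Changing the entry $-t$ to $-t-t^2$ does the same for the columns. The identity is an exact singular basis in the remaining modes. Hence $W=(I,\ldots,I)$ is $\varepsilon$-accurate.

Suppose that its leading columns are an exact truncated HOSVD of $\cB$. Then the $(r,r+1)$ entries of $G_1(\cB)$ and $G_2(\cB)$ vanish. Let $X_1$ and $X_2$ equal $-J$ and $J$ on the coordinates $r,r+1$, with zeros elsewhere, and let the other $X_j$ be zero. Then $\ip{\cB}{\bX\cB}=0$ and $\norm{\bX}_2\le2$. With $\delta=\norm{\cB-\cA}$, equation~\eqref{eq:base-id} gives
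\[
 4t^2\le2\sqrt{10}\,t\delta+2\delta^2.
\]
This forces $\delta>t/2$. Dividing by $\norm{\cA}$ proves the bound.
\end{proof}

One-sided Jacobi rotates two rows $a,b$ only when $|a\T b|>\mathrm{tol}\,\norm a\norm b$~\cite{DV}. With $\mathrm{tol}=\varepsilon$, it makes no rotation on any unfolding of this tensor and returns precisely these bases.

\paragraph{Effect on the reconstruction error.}
For $g,\theta>0$, the identity bases are likewise $g\theta$-accurate for the matrix $\bigl[\begin{smallmatrix}1+g&\theta\\-\theta&1\end{smallmatrix}\bigr]$. Its singular values are $\sqrt{(1+g/2)^2+\theta^2}\pm g/2$. At ranks $(1,1)$, the exact squared error is thus at most $1+\theta^2$, while the computed one is $1+2\theta^2$. A gap $g=10\varepsilon$ permits $\theta=1/10$, which increases the error by about $0.5\%$ however small $\varepsilon$ is.

\paragraph{Relation to earlier instability results.}
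For matrices, Gro\ss er and Lang observed that left and right singular vectors obtained from separate eigenproblems can be poorly coupled~\cite{GL}. Part~(a) turns this effect into a lower bound against all tensor perturbations. The effect of exact ties on HOSVD is discussed in~\cite{FG}. Beltr\'an, Breiding, and Vannieuwenhoven proved that pencil-based algorithms for the tensor rank decomposition are unstable~\cite{BBV}. There the cause is an ill-conditioned intermediate problem. Here it is the incompatibility of several backward errors.

\subsection{Aspect ratio two}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $R$ be the rotation through the angle $t$ in the coordinates $2,3$ of $\R^3$, and let $P=\diag(1,1,\sqrt{1-t})R$. Define $\cA_t$ by its two $3\times3$ slices
\[
 P\diag(2^{-1/2},1,0),\qquad P\diag(2^{-1/2},0,1).
\]
Then
\[
 G_1(\cA_t)=\diag(1,1,1-t),\qquad G_2(\cA_t)=\diag(1,\,1-t\sin^2t,\,1-t\cos^2t).
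\]
Let $W_1=I$, let $W_2$ exchange the first two coordinates, and let $W_3$ be an exact singular basis. By~\eqref{eq:convert}, $W$ is $O(t^3)$-accurate. It suffices to show that $\beta(\cA_t;W)\ge ct$ for small $t$, since we can then take $t$ proportional to $\varepsilon^{1/3}$.

If this fails, then along some sequence $t\to0$ the bases are exact for tensors $\cB=\cA_t+o(t)$. Thus
\[
 G_1(\cB)=\diag(x),\quad x_1\ge x_2,\qquad G_2(\cB)=\diag(y),\quad y_2\ge y_1.
\]
Let $S_1,S_2$ be the slices of $\cB$ and put $S=S_1+S_2$, which is invertible. The similar matrices $S_1S^{-1}$ and $S^{-1}S_1$ have simple real eigenvalues near $1/2$, $1$, and $0$. Their spectral projectors, in this order, satisfy
\[
 \Pi_i=Pe_ie_i\T P^{-1}+o(t),\qquad\Pi_i'=S^{-1}\Pi_iS=e_ie_i\T+o(t).
\]
We have $\Pi_iS_l=S_l\Pi_i'$ for $l=1,2$. Multiplying by $S_l\T$, summing over $l$, and taking traces gives $\tr(\Pi_iG_1(\cB))=\tr(\Pi_i'G_2(\cB))$. Since the projectors have trace one,
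\begin{equation}\label{eq:pencil}
 x_i+\sum_{a\ne i}(\Pi_i)_{aa}(x_a-x_i)=y_i+\sum_{a\ne i}(\Pi_i')_{aa}(y_a-y_i).
\end{equation}

A rank-one matrix $\Pi$ satisfies $\Pi_{aa}\Pi_{ii}=\Pi_{ai}\Pi_{ia}$. For $i=1,2$, all projector entries in~\eqref{eq:pencil} are therefore $o(t^2)$, except $(\Pi_2)_{33}=t^2+o(t^2)$. All differences in~\eqref{eq:pencil} are $O(t)$, and $x_3-x_2=-t+o(t)$. Hence $y_1=x_1+o(t^3)$ and $y_2=x_2-t^3+o(t^3)$. This gives $y_1>y_2$ for small $t$, a contradiction.
\end{proof}

\subsection{Arbitrarily small exponents}\label{sec:chain}

The construction is recursive. Let $\Psi$ be a transposed unfolding of a tensor that is already difficult to correct. We replace it by a square matrix $\Phi$ with $\Phi\Phi\T=I+t\Psi\Psi\T$. This multiplies the Gram residuals by $t$, but rotating the columns of $\Phi$ remains as expensive as rotating those of $\Psi$. The new columns bring new singular values that a correction could use. We choose these columns so that separating their singular values in the required order only increases the incompatibility.

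The induction must therefore exclude corrections that are assisted by a one-sided term. Along a sequence $t\to0$, call tuples $Z$ \emph{$X$-positive} if $\norm Z\le L\ip XZ$ for all small $t$, with $L>0$ independent of $t$. This property is preserved by sums and by multiplication with nonnegative scalars, which may depend on $t$.

\begin{definition}\label{def:obstruction}
A family $\cA_t=\cA_0+O(t)$ in $\R^{2\times n\times2n}$, defined for small $t>0$, is an \emph{obstruction of degree $k\ge2$} if the following hold for some tuple $X$ of symmetric matrices.
\begin{enumerate}
\item[(i)] The mode-$3$ unfolding of $\cA_0$ is orthogonal. At least one of its rows, viewed as a $2\times n$ matrix, has no zero column.
\item[(ii)] $G(\cA_t)=\Lambda(t)+O(t^k)$ with $\Lambda(t)\in\sD$.
\item[(iii)] $X_1\ne0$, $\bX\cA_0=0$, and $\ip X\Lambda\le0$ for every $\Lambda\in\sD$.
\item[(iv)] There is no sequence $t\to0$ with tensors $\cB=\cA_t+o(t)$ and $X$-positive tuples $Z$ such that $G(\cB)+Z\in\sD$.
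\end{enumerate}
\end{definition}

Condition (i) gives $G(\cA_0)=(nI,2I,I)$. Condition (iii) implies that every $X_j$ is traceless. It also shows that, for $X$-positive $Z$,
\begin{equation}\label{eq:Z-small}
 G(\cB)+Z\in\sD\quad\Longrightarrow\quad Z=O(\norm{\cB-\cA_0}^2),
\end{equation}
because $\ip XZ\le-\ip{\cB}{\bX\cB}=-\ip{\cB-\cA_0}{\bX(\cB-\cA_0)}$.

\begin{proposition}\label{prop:step}
If $\R^{2\times n\times2n}$ contains an obstruction of degree $k$, then $\R^{2\times2n\times4n}$ contains one of degree $k+1$.
\end{proposition}

\begin{proof}
Identify a tensor of the old format with its transposed mode-$2$ unfolding $\Psi\in\R^{4n\times n}$, and let $\Psi_t$ represent $\cA_t$. Let $\pi=(\pi_1,\pi_3)$ be the pair of partial traces on $\R^2\otimes\R^{2n}$, so that
\[
 (G_1,G_3)=\pi(\Psi\Psi\T),\qquad G_2=\Psi\T\Psi,\qquad\pi(I)=(2nI,2I).
\]
Put $X'=(X_1,X_3)$ and $T=X_1\otimes I+I\otimes X_3$. Then $\ip{X'}{\pi(C)}=\tr(TC)$ for symmetric $C$. Let $V_t$ be the orthonormal polar factor of $\Psi_t$. In particular, $V_0=\Psi_0/\sqrt2$.

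\emph{Choice of the new columns.}
Condition (iii) gives $TV_0=-V_0X_2$. For any orthogonal completion $Q_0=[V_0,V_\perp]$, we therefore have
\[
 Y:=Q_0\T TQ_0=\diag(-X_2,Y_\perp),\qquad\tr Y_\perp=0.
\]
By (i) and (iii), $-X_3$ is orthogonally similar to $X_1\otimes I+I\otimes X_2$. Thus $\norm{X_3}^2=n\norm{X_1}^2+2\norm{X_2}^2$ and $\norm T\ge\norm{X_3}>\norm{X_2}$, which shows that $Y_\perp\ne0$. Choose the columns of $V_\perp$ as eigenvectors of $T$ in nonincreasing order of eigenvalue. Then
\begin{equation}\label{eq:partial}
 \tr(P_lY)\ge0\quad(l\le n),\qquad\tr(P_lY)>0\quad(n<l<4n).
\end{equation}

Since $\pi_3(V_\perp V_\perp\T)=\frac32I$, none of the $2n$ columns vanishes identically when the vectors in the range of $V_\perp$ are viewed as $2\times2n$ matrices. A generic vector in this range therefore has no zero column. Rotate $V_\perp$ slightly within its range so that its first column has this property and~\eqref{eq:partial} still holds. We keep the notation $Q_0,Y$ for the result.

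\emph{The new family.}
Complete $V_t$ to an orthogonal matrix $Q_t=Q_0+O(t)$, and set
\[
 \Phi_t=Q_t\diag\bigl(I+t\Psi_t\T\Psi_t,\ I_{3n}\bigr)^{1/2},\qquad X^+=(X_1,X_3,-Y).
\]
Let $\cA_t^+\in\R^{2\times2n\times4n}$ have mode-$3$ unfolding $\Phi_t\T$. Since $\Phi_t\Phi_t\T=I+t\Psi_t\Psi_t\T$,
\[
 G(\cA_t^+)=\Bigl(2nI+tG_1(\cA_t),\ \ 2I+tG_3(\cA_t),\ \ \diag\bigl(I+tG_2(\cA_t),I_{3n}\bigr)\Bigr).
\]
As $\Lambda_2(t)\to2I$, this proves (ii) with degree $k+1$. Condition (i) holds because $\Phi_0=Q_0$. Condition (iii) follows from $TQ_0=Q_0Y$, $\tr Y=0$, and~\eqref{eq:partial}.

\emph{Reduction of a correction to the old format.}
Suppose that (iv) fails for the new family. Then there are $\Phi=\Phi_t+o(t)$ and $X^+$-positive $Z=(Z',Z_*)$, where $Z'$ is a pair of matrices, such that
\begin{equation}\label{eq:fail}
 \pi(\Phi\Phi\T)+Z'\in\sD,\qquad\Gamma:=\Phi\T\Phi+Z_*\in\sD.
\end{equation}
By~\eqref{eq:Z-small} for the new family, $Z=O(t^2)$. Hence $\Gamma=\diag((1+2t)I_n,I_{3n})+o(t)$. Write
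\[
 \Gamma=g_0I+\diag(\tau D,0)+\sum_{n<l<4n}g_lP_l,\qquad g_l=\Gamma_{ll}-\Gamma_{l+1,l+1}\ge0,
\]
where $g_0=\Gamma_{4n,4n}$ and $\tau D=\diag(\Gamma_{ii}-\Gamma_{n+1,n+1})_{i\le n}=2tI+o(t)$. Choose $\tau>0$ so that $\tr D=\tr\Lambda_2(t)$. Then $D\in\sD$, and
\[
 H:=D-\Lambda_2(t)
\]
is diagonal, traceless, and tends to zero.

The polar factor $Q$ of $\Phi$ is $Q_t+o(t)$. Let $V$ contain its first $n$ columns. Substituting $\Phi\Phi\T=Q(\Gamma-Z_*)Q\T$ into~\eqref{eq:fail} and removing multiples of $I$ gives
\begin{equation}\label{eq:reduced}
 \pi(VDV\T)+Z''\in\sD,\qquad
 \tau Z''=\bigl[Z'-\pi(QZ_*Q\T)\bigr]+\sum_{n<l<4n}g_l\,\pi(QP_lQ\T).
\end{equation}
We have $Q\T TQ=Y+O(t)$. The bracket has norm $O(\norm Z)$, and its inner product with $X'$ is $\ip{X^+}Z+O(t\norm Z)$. It is therefore $X'$-positive. Each $\pi(QP_lQ\T)$ in the sum is $X'$-positive by the strict inequalities in~\eqref{eq:partial}. Hence $Z''$, extended by zero in mode $2$, is $X$-positive.

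Let $\cB$ be the tensor represented by $\Psi=VD^{1/2}$. Since $G_2(\cB)=D$, we have $G(\cB)+Z''\in\sD$. To contradict (iv) for the old family, it remains to show that $\Psi=\Psi_t+o(t)$.

\emph{Control of $H$.}
By~\eqref{eq:Z-small} for the old family, $Z''=O(t^2+\norm H^2)$. Using (ii), $k\ge2$, and $V=V_t+o(t)$, we find
\[
 \pi_3(VDV\T)=\Lambda_3(t)+\pi_3(V_0HV_0\T)+o(t)+O(t\norm H).
\]
Thus~\eqref{eq:reduced} shows that the off-diagonal part of $\pi_3(V_0HV_0\T)$ is $o(t)+o(\norm H)$.

Let $O_3$ be the mode-$3$ unfolding of $\cA_0$. Then $\pi_3(V_0HV_0\T)=\frac12O_3(I_2\otimes H)O_3\T$. This matrix is diagonal only if every row of $O_3$ is an eigenvector of $I_2\otimes H$. The row singled out in (i) then forces $H$ to be scalar, and hence zero. The linear map from traceless diagonal $H$ to the off-diagonal part is therefore injective, so $H=o(t)$. It follows that $\Psi=\Psi_t+o(t)$, the desired contradiction.
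\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
View $C_t$ from~\eqref{eq:base} as a $2\times1\times2$ tensor, and take $X=(-J,0,J)$. Conditions (i)--(iii) hold with $k=2$. If $\cB=C_t+o(t)$ and $Z$ is $X$-positive, then~\eqref{eq:base-id} gives $\ip X{G(\cB)+Z}\ge4t^2+o(t^2)>0$. This proves (iv).

Repeated use of Proposition~\ref{prop:step} gives an obstruction $\cA_t$ of degree $k$ in the format $2\times2^{k-2}\times2^{k-1}$. By (i), (ii), and~\eqref{eq:convert}, the identity bases are $O(t^k)$-accurate. By (iv) with $Z=0$, their tensor backward error is at least a positive constant times $t$ for all small $t$. Take $t$ proportional to $\varepsilon^{1/k}$.
\end{proof}

\section{Correcting All Gram Matrices in a Wide Format}\label{sec:wide}

We now prove the result behind Theorem~\ref{thm:wide}. When no first-order change of the tensor reduces the Gram residual, we look for a second-order change that barely disturbs the Gram matrices to first order. Wideness ensures that the candidate directions outnumber the linear constraints they must satisfy.

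Put $\nu=\sum_jn_j$. Split the modes into three groups, and let $q$ be the largest of the three products of mode sizes. Any split is allowed. Define
\[
 \chi=\max\{1,q\nu^2/N\},
\]
and let $\alpha<1$ be the constant of Lemma~\ref{lem:count} below.

\begin{theorem}\label{thm:gram}
Suppose that the format is wide. For every $\cA$ and all positive semidefinite $\Sigma_j\in\R^{n_j\times n_j}$, there are a tensor $\cB$ and numbers $s_j\ge0$ such that
\[
 G_j(\cB)=\Sigma_j+s_jI\quad(1\le j\le d),\qquad
 \norm{\cB-\cA}^2\le K\sum_j\norm{G_j(\cA)-\Sigma_j}_*.
\]
Here $K=C\chi^3/(1-\alpha)^3$ with an absolute constant $C$. Over wide formats with equal mode sizes, $K$ can be taken to be an absolute constant.
\end{theorem}

\paragraph{Relation to the literature.}
Newton's method in~\cite{HKU} constructs tensors with prescribed Gram matrices locally. Theorem~\ref{thm:gram} needs no regularity assumption, at the price of the shifts $s_j$ and the square root. Its form resembles the Paulsen problem, which asks how far a nearly balanced frame is from a balanced one~\cite{KLLR,HM}. For HOSVD, the targets must be allowed to be arbitrarily ill conditioned or singular. Comparing the number of negative directions of a Hessian with the number of constraints is an established technique for quadratic maps~\cite[Chapter~20]{AS}, moment maps~\cite{Kirwan}, and low-rank semidefinite programs~\cite{BVB}. We use a count averaged over thresholds.

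\subsection{Counting directions and constraints}

For real numbers $x_{j,1},\ldots,x_{j,n_j}$, let $\xi_j$ be a uniformly chosen member of the $j$th list, independently for each $j$. Let $\xi_j'$ be an independent copy of $\xi_j$, and put $S=\sum_j\xi_j$.

\begin{lemma}\label{lem:count}
For each wide format there is $\alpha<1$, with $\alpha\le2\nu^2/N$, such that all such lists satisfy
\begin{equation}\label{eq:count}
 \sum_jn_j^2\,\E|\xi_j-\xi_j'|\le\alpha N\,\E|S-\E S|.
\end{equation}
Except in the formats $3\times3\times3$ and $2\times2\times2\times2$, one may take $\alpha$ to be
\[
 \alpha_0=\frac1N\max\Bigl\{2\max_jn_j^2,\ \sum_jn_j^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $w_j=n_j^2/(\alpha_0N)$ and $\phi_j(z)=|\E e^{\mathrm iz\xi_j}|$. Since $w_j\le1/2$ and $\sum_jw_j\le1$, the weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
 \operatorname{Re}\E e^{\mathrm iz(S-\E S)}\le\prod_j\phi_j\le\prod_j\phi_j^{2w_j}\le1-\sum_jw_j(1-\phi_j^2).
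\end{equation}
The characteristic function of $\xi_j-\xi_j'$ is $\phi_j^2$. Hence the classical identity $|x|=\frac2\pi\int_0^\infty(1-\cos zx)z^{-2}\,dz$, used as in~\cite{vBE}, proves~\eqref{eq:count} with $\alpha_0$.

We next check when $\alpha_0<1$. Wideness gives $2\max_jn_j^2<N$. Order the modes so that $n_1\ge\cdots\ge n_d$, and put $m=n_3\cdots n_d$. Then $n_2m>2n_1$, so $d\ge3$ and $m\ge\max\{3,2^{d-2}\}\ge d$. The function $x(n_2m-x)$ increases on $[n_2,n_2m/2]$. Therefore
\[
 N-n_1^2-n_2^2\ge n_2^2(m-2)\ge n_2^2(d-2)\ge\sum_{j\ge3}n_j^2.
\]
Equality throughout requires a common mode size $n$ with $n^{d-2}=d$. This leaves exactly the two exceptional formats.

In those formats, $\alpha_0=1$ and $w_j=1/d<1/2$. The middle inequality in~\eqref{eq:amgm} is strict for small $z>0$ unless all $\xi_j$ are constant. So~\eqref{eq:count} is strict for $\alpha=1$. Both sides are continuous, homogeneous, and unchanged by centering the lists. Compactness of the unit sphere of centered lists gives a constant $\alpha<1$. In all cases $\alpha\le\alpha_0\le2\nu^2/N$.
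\end{proof}

Write $\gamma=1-\alpha$ and $h=\gamma/(96\chi)$.

\begin{lemma}\label{lem:direction}
In a wide format, let $X$ satisfy $\tr X_j\le0$ for all $j$ and $\lambda_{\min}(\bX)\le-1/4$. For every $\cB$ there is a tensor $\cZ$ of unit norm whose unfoldings $Z_j$ satisfy
\[
 \ip{\cZ}{\bX\cZ}\le-h,\qquad\sum_j\norm{Z_jB_j\T}^2\le\frac{12\nu q}{h\gamma N}\norm{\bX\cB}^2.
\]
\end{lemma}

\begin{proof}
Rotate each mode so that $X_j=\diag(x_{j,1},\ldots,x_{j,n_j})$. Then $\bX$ multiplies the entry with multi-index $i$ by $S(i)=\sum_jx_{j,i_j}$. For $y\ge0$, let $\mathscr Z_y$ be the space of tensors $\cZ$ such that
\[
 \cZ(i)=0\ \text{ unless }S(i)<-y-h,\qquad
 (Z_jB_j\T)_{ab}=0\ \text{ whenever }x_{j,b}-x_{j,a}>y.
\]
These spaces are piecewise constant in $y$ and vanish for large $y$. Every unit tensor in any of them satisfies the first assertion. We obtain the second by averaging.

Let $p=\E(-S-h)_+$, where $z_+=\max\{z,0\}$. Since $\E S\le0$,
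\[
 \tfrac12\E|S-\E S|=\E(\E S-S)_+\le p+h.
\]
Counting free entries and constraints, and then applying Lemma~\ref{lem:count}, gives
\[
 \int_0^\infty\dim\mathscr Z_y\,dy\ge Np-\frac12\sum_jn_j^2\,\E|\xi_j-\xi_j'|\ge N(\gamma p-\alpha h).
\]
One of the three groups of modes, say $\mathcal I$, satisfies $\sum_{j\in\mathcal I}\min_ax_{j,a}\le-1/12$. Its variables all take their minimum values with probability at least $1/q$. The remaining variables have nonpositive means, so conditional Jensen's inequality gives $p\ge(1/12-h)/q\ge1/(24q)$. Also, $\alpha q\le2\chi$ implies $\alpha h\le\gamma/(48q)$. Hence
\begin{equation}\label{eq:dimension}
 \int_0^\infty\dim\mathscr Z_y\,dy\ge\frac{\gamma N}{48q}.
\end{equation}

Now fix $j,a,b$, and write $(a,i')$ for a multi-index whose $j$th component is $a$. The entry $(Z_jB_j\T)_{ab}=\sum_{i'}\cZ(a,i')\cB(b,i')$ vanishes on $\mathscr Z_y$ unless $y\ge x_{j,b}-x_{j,a}$. By Bessel's inequality, the sum of its squares over an orthonormal basis of $\mathscr Z_y$ is at most
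\[
 \sum_{i'}\cB(b,i')^2\,\mathbf 1\{x_{j,b}-x_{j,a}\le y<-S(a,i')-h\}.
\]
The interval in the indicator has length $(-S(b,i')-h)_+\le S(b,i')^2/(4h)$. Integrating in $y$ and summing over $j,a,b$ therefore gives at most $\nu\norm{\bX\cB}^2/(4h)$. Dividing by the lower bound in~\eqref{eq:dimension} shows that some basis tensor of some $\mathscr Z_y$ satisfies the second assertion.
\end{proof}

\subsection{Halving the residual}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Let $E_j^0=G_j(\cA)-\Sigma_j$ and $e=\sum_j\norm{E_j^0}_*$. We may assume $e>0$.

\emph{A weighted norm.}
Define
\[
 \Omega_j=\frac{((E_j^0)^2)^{1/2}}{2e}+\frac I{2\nu},\qquad
 (\mathcal LX)_j=\tfrac12(\Omega_jX_j+X_j\Omega_j),\qquad
 |E|=\ip E{\mathcal L^{-1}E}^{1/2}.
\]
Then $\sum_j\tr\Omega_j=1$ and $|E|^2\le2\nu\norm E^2$. Applying Cauchy--Schwarz in eigenbases of the $E_j^0$ gives $\ip X{E^0}^2\le2e^2\ip X{\mathcal LX}$ for every $X$. Hence $|E^0|\le\sqrt2\,e$.

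For $s\in\R^d$ with $s\ge0$, let $E(\cB,s)=(G_j(\cB)-\Sigma_j-s_jI)_j$. Set $\lambda=50\chi/(\gamma h^2)$. Given $(\cB_0,s^0)$ with residual $\varphi_0=|E(\cB_0,s^0)|>0$, let $(\cB,s)$ minimize
\begin{equation}\label{eq:penalty}
 \norm{\cB-\cB_0}^2+\lambda|E(\cB,s)|,\qquad s\ge0.
\end{equation}
A minimizer exists because the sublevel sets are compact. Write $E=E(\cB,s)$ and $\varphi=|E|$. Comparison with the starting point gives
\begin{equation}\label{eq:step}
 \norm{\cB-\cB_0}^2\le\lambda(\varphi_0-\varphi).
\end{equation}
We claim that $\varphi\le\varphi_0/2$. Suppose that $\varphi>\varphi_0/2$.

\emph{Optimality conditions.}
Put $X=\mathcal L^{-1}E/\varphi$. Then $\sum_j\tr(\Omega_jX_j^2)=1$, and every tuple $H$ satisfies
\begin{equation}\label{eq:taylor}
 |E+H|\le\varphi+\ip XH+|H|^2/(2\varphi).
\end{equation}
Increasing $s_j$ cannot lower~\eqref{eq:penalty}, so $\tr X_j\le0$. Stationarity in $\cB$ gives $\cB-\cB_0+\lambda\bX\cB=0$. With~\eqref{eq:step}, this yields
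\begin{equation}\label{eq:first}
 \norm{\bX\cB}^2<\varphi/\lambda.
\end{equation}
Replacing $\cB$ by $\cB+\tau\cZ$ changes $G_j$ by $\tau(Z_jB_j\T+B_jZ_j\T)+\tau^2Z_jZ_j\T$. Insert this into~\eqref{eq:taylor}. At a minimum the coefficient of $\tau^2$ in the resulting upper bound for~\eqref{eq:penalty} is nonnegative. Thus every unit tensor $\cZ$ satisfies
\begin{equation}\label{eq:second}
 -\ip{\cZ}{\bX\cZ}\le\frac1\lambda+\frac{4\nu}\varphi\sum_j\norm{Z_jB_j\T}^2.
\end{equation}

\emph{The case $\lambda_{\min}(\bX)\le-1/4$.}
Take $\cZ$ from Lemma~\ref{lem:direction}. Equations~\eqref{eq:first} and~\eqref{eq:second} give
\[
 h\le\frac1\lambda\Bigl(1+\frac{48\chi}{h\gamma}\Bigr)\le\frac{49}{50}h,
\]
which is impossible.

\emph{The case $\lambda_{\min}(\bX)>-1/4$.}
Work in eigenbases of the $X_j$, with the notation of Lemma~\ref{lem:direction}. The numbers $\min_ax_{j,a}$ are nonpositive, and their sum exceeds $-1/4$. For a multi-index $i$, let $b(i)$ be the sum of those $x_{j,i_j}$ that exceed $1/2$. If $b(i)>0$, then $S(i)\ge b(i)-1/4\ge b(i)/2$. Consequently,
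\[
 \norm{\bX\cB}^2\ge\frac14\sum_{x_{j,a}>1/2}x_{j,a}^2\,G_j(\cB)_{aa}.
\]
Since $\Sigma_j+s_jI\succeq0$, we have $G_j(\cB)_{aa}\ge(E_j)_{aa}=\varphi\,(\Omega_j)_{aa}x_{j,a}$. The eigenvalues omitted from the sum have modulus at most $1/2$, so they contribute at most $1/4$ to $\sum_{j,a}(\Omega_j)_{aa}x_{j,a}^2=1$. It follows that
\[
 \norm{\bX\cB}^2\ge\frac14\cdot\frac\varphi2\cdot\frac34.
\]
This contradicts~\eqref{eq:first}, because $\lambda\ge50$. The claim is proved.

\emph{Iteration.}
Start from $(\cA,0)$ and repeat the minimization with the same norm, stopping if the residual vanishes. The residual halves at each step. By~\eqref{eq:step}, the total length of the steps is at most
\[
 \sqrt{\lambda|E^0|}\,\sum_{l\ge0}2^{-l/2}\le5\sqrt{\lambda e}.
\]
The tensors therefore converge. The shifts converge as well, since the Gram matrices converge and the residuals tend to zero. The limit proves the theorem with $K=25\lambda$, an absolute multiple of $\chi^3/\gamma^3$.

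Finally, suppose that all mode sizes equal $n$. An even split gives $q=n^{\lceil d/3\rceil}$, so $q\nu^2/N=d^2n^{2-\lfloor2d/3\rfloor}\le16$. Outside the two exceptional formats of Lemma~\ref{lem:count}, wideness gives $\alpha=dn^{2-d}\le3/4$. Those two formats contribute two fixed constants. Hence $K$ is bounded absolutely.
\end{proof}

\section{Singular Value Gaps Under a Random Perturbation}\label{sec:gaps}

It remains to prove the two matrix lemmas used in Theorem~\ref{thm:dither}. For $D\in\R^{n\times M}$, put $m=\min\{n-1,M\}$ and define the gaps
\[
 g_i=\sigma_i(D)-\sigma_{i+1}(D),\qquad1\le i\le m,
\]
where $\sigma_{M+1}(D)=0$ if $M<n$.

\begin{lemma}\label{lem:align}
Suppose that all gaps of $D$ are positive and that $W$ is a singular basis of $D+F$. There is an orthogonal $R$ such that $R\T W$ is a singular basis of $D$ and
\[
 \norm{R-I}_2\le8\norm F_2\sum_{i=1}^mg_i^{-1}.
\]
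\end{lemma}

\begin{proof}
Let $Q_i$ project onto the leading $i$ left singular vectors of $D$, and let $\widetilde Q_i$ project onto the first $i$ columns of $W$. Wedin's theorem~\cite{Wedin} gives $\norm{\widetilde Q_i-Q_i}_2\le\norm F_2/(g_i-\norm F_2)$ when $\norm F_2<g_i$. The left side never exceeds one, so it is always at most $2\norm F_2/g_i$.

Set $Q_0=0$, $Q_{m+1}=I$, and $\Pi_i=Q_i-Q_{i-1}$. Define $\widetilde\Pi_i$ in the same way. The matrix $L=\sum_{i=1}^{m+1}\widetilde\Pi_i\Pi_i$ satisfies
\[
 L\Pi_i=\widetilde\Pi_iL,\qquad\norm{L-I}_2\le\sum_{i=1}^{m+1}\norm{\widetilde\Pi_i-\Pi_i}_2\le4\norm F_2\sum_{i=1}^mg_i^{-1}.
\]
If $\norm{L-I}_2<1$, let $R$ be the polar factor of $L$. Since $L\T L$ commutes with each $\Pi_i$, we have $R\Pi_i=\widetilde\Pi_iR$. Otherwise let $R$ be any orthogonal matrix with these relations, which exists because the ranks agree. In both cases $\norm{R-I}_2\le2\norm{L-I}_2$. For every $i\le m$, the first $i$ columns of $R\T W$ span the range of $Q_i$, so $R\T W$ is a singular basis of $D$.
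\end{proof}

\begin{lemma}\label{lem:gap}
Let $D=D_0+\delta Z$, where $D_0$ is fixed and $Z\in\R^{n\times M}$ has independent centered Gaussian entries of variance $1/N$, with $N=nM$. Then $\E\,g_i^{-1}\le N\sqrt i/\delta$ for $1\le i\le m$.
\end{lemma}

\begin{proof}
The function $f(D)=\sigma_1(D)+\cdots+\sigma_i(D)$ is convex and $\sqrt i$-Lipschitz. It is smooth on the open set of full-rank matrices with distinct nonzero singular values, whose complement has measure zero.

At such a matrix, let $u_l,v_l$ be the singular vectors. If $i<M$, the second derivative of $f$ in the unit direction $(u_iv_{i+1}\T+u_{i+1}v_i\T)/\sqrt2$ equals $1/g_i$, by the eigenvalue formula for a symmetric $2\times2$ matrix. If $i=M<n$, the same value is obtained in the direction $u_{M+1}v_M\T$. By convexity, the Laplacian of $f$ is at least $1/g_i$ on this set, and its distributional Laplacian is a nonnegative measure everywhere. Integration by parts against the Gaussian density now gives
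\[
 \E\,g_i^{-1}\le\frac N{\delta^2}\,\E\ip{D-D_0}{\nabla f(D)}\le\frac{N\sqrt i}\delta.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Backward stable matrix routines make the subspaces and core of STHOSVD backward stable, but they do not do the same for HOSVD. In wide formats, the worst-case tensor backward error of HOSVD is the square root of the modewise error, and Gram computations in doubled precision restore stability. For the untruncated decomposition, the exponent drops at aspect ratio two and has no positive lower bound over all third-order formats. One shared random perturbation recovers the square-root bound in expectation.

These are worst-case results. They are compatible with the close agreement between fast and classical reconstruction errors reported in~\cite{CY}. We have not estimated the constants $c_k$ in Theorem~\ref{thm:lower}(c), and its examples use the order of the complete bases. Whether the truncated subspaces alone can have an exponent below $1/2$ in a format that is not wide remains open.

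\end{document}
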